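\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Worst-case optimal and competitive learning of monotone Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether an algorithm that reconstructs a monotone Boolean function from an oracle can be competitive without ever exceeding Hansel's exact worst-case bound. It can: every deterministic algorithm can be made worst-case optimal while its number of queries grows by at most an absolute constant factor on each input. The optimal competitivity grows by a factor of at most $2+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Suppose we want to know which combinations of failing links bring down a network with $n$ links. Each combination can be tested by a costly simulation, and further failures never repair a breakdown. So we have to reconstruct a monotone Boolean function $f$ by asking for single values. Two guarantees are desirable. The budget that has to be reserved in advance should be as small as possible, and little of it should be spent if $f$ turns out to be simple.

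Each guarantee has been studied separately. Hansel \cite{Hansel} gave an algorithm that always gets by with
$$h_n=\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$$
questions, which is the exact worst-case optimum. Gainanov \cite{Gainanov} and Kurz \cite{Kurz} instead compare the number of questions with the number $m(f)$ of values needed to verify $f$. The largest ratio between the two is the competitivity of an algorithm. Gainanov's algorithm has linear competitivity, whereas that of Hansel's algorithm is exponential \cite{Kurz}.

Do we have to choose between the two guarantees? Running two algorithms alternately doubles the budget. Slowing one of them down by a factor of $1/\varepsilon$ gives the budget $(1+\varepsilon)h_n$, but never $h_n$. Indeed, verifying the majority function already takes $h_n$ questions. As long as the answers agree with it, not a single question may be wasted.

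We show that no choice is necessary. Let $B$ be any deterministic algorithm, asking $B(f)$ questions on input $f$. For each of the following bounds there is a deterministic algorithm $A$ that satisfies it and never asks more than $h_n$ questions:
\begin{itemize}
\item $A(f)\le 72\,B(f)$ for all $f$ (Theorem~\ref{thm_const});
\item $A(f)\le(2+\varepsilon)B(f)+O_\varepsilon(m(f))$ for all $f$, where $\varepsilon>0$ is arbitrary (Theorem~\ref{thm_two});
\item $A(f)\le B(f)+O(m(f))$ for all $f$ with $m(f)\le 2^{n/20}$, provided that $B$ is $(n+1)$-competitive (Theorem~\ref{thm_small}).
\end{itemize}
The main tool is a variant of Hansel's algorithm that postpones a constant fraction of its questions, of which at most $m(f)$ have to be asked in the end. The questions saved in this way pay for a simulation of $B$.

\section{Preliminaries}

\noindent
Let $N=\{1,\dots,n\}$ and let $f:2^N\to\{0,1\}$ be monotone, i.e.\ $f(S)\le f(T)$ for $S\subseteq T$. A set is true or false according to its value. We write $\mathcal U$ for the family of minimal true sets, $\mathcal L$ for the family of maximal false sets, and $m(f)=|\mathcal U|+|\mathcal L|\ge1$.

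A set is \emph{classified} if it contains a set that received the answer $1$ or is contained in a set that received the answer $0$. A family is classified if all its members are. The unclassified sets form a \emph{convex} family: if $R\subseteq S\subseteq T$ and $R,T$ are unclassified, then so is $S$.

All algorithms are deterministic and stop as soon as $2^N$ is classified. They may ask classified sets, and such questions are counted. Every algorithm has to ask all members of $\mathcal U\cup\mathcal L$, see \cite[Lemma 2.1]{Kurz}, so that $A(f)\ge m(f)$.

\begin{lemma}\label{lem_lattice}
Let $P\subseteq 2^N$ be closed under union and intersection. Then $P$ has altogether at most $m(f)$ minimal true and maximal false members. If the unclassified members of $P$ form an antichain, then there are at most $m(f)$ of them.
\end{lemma}
\begin{proof}
A minimal true member $S$ of $P$ contains some $U\in\mathcal U$. The intersection of all members of $P$ containing $U$ is true, belongs to $P$, and is contained in $S$. So it equals $S$, and $U$ determines $S$. False members are treated dually.

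Now let the unclassified members form an antichain, and let $S$ be a true one. Its proper subsets in $P$ are classified. They are false, since otherwise $S$ would be classified too. Thus $S$ is a minimal true member of $P$. Dually, a false one is a maximal false member.
\end{proof}

An algorithm is \emph{$c$-competitive} if $A(f)\le c\cdot m(f)$ for all $f$, and \emph{worst-case optimal} if $A(f)\le h_n$ for all $f$. As in \cite{Kurz}, the best competitivity for $n$ variables is denoted by $c_n^\star$. We denote the best competitivity of a worst-case optimal algorithm by $\hat c_n$.

Let us recall what is known. We have $(1-o(1))\log_2n\le c_n^\star\le n+1$, where the lower bound is from \cite{Kurz} and the upper bound comes from the algorithm of \cite{Gainanov}. Hansel's algorithm asks at least $\binom{n}{\lfloor n/2\rfloor}$ questions for the constant function $1$, see \cite{Kurz,Torvik}. The average behavior of the classical algorithms is compared in \cite{Torvik}. We know of no earlier subexponential upper bound on $\hat c_n$. For root finding on an interval, Oliveira and Takahashi \cite{ITP} pursued a similar aim: they spend the unused part of the worst-case budget of bisection on a method that is often faster.

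We will often use that $h_k=\binom{k+1}{\lfloor (k+1)/2\rfloor}$ is increasing, with $h_0=1$, $h_1=2$, and
\begin{equation}\label{eq_growth}
3h_{k-2}\le h_k\le 4h_{k-2}\qquad\text{for } k\ge2.
\end{equation}

\section{A lower bound for worst-case optimal algorithms}

\noindent
Worst-case optimality is not entirely free.

\begin{lemma}
For $n\ge3$ we have $\hat c_n\ge3$.
\end{lemma}
\begin{proof}
Let $g(S)=1$ if and only if $|S|>n/2$. Then $m(g)=h_n$, so on input $g$ a worst-case optimal algorithm asks only sets of size $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$. One of the two constant functions, say $f$, gives the same first answer as $g$. Hence the first two questions for $f$ differ from $\emptyset$ and $N$. One of these two sets has to be asked, so that $A(f)\ge3$, while $m(f)=1$.
\end{proof}

Since $c_3^\star=\frac52$ by \cite{Kurz}, no algorithm for three variables is optimal in both senses.

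\section{Saving questions in Hansel's algorithm}

\noindent
We use Hansel's chains in the description of Greene and Kleitman \cite{GK}. Write sets as $0$-$1$ words, read $0$ as an opening and $1$ as a closing bracket, and match brackets as usual. The unmatched letters form a word $1\cdots10\cdots0$. The sets with the same matched pairs of positions form a \emph{chain}, in which we move up by turning the first unmatched $0$ into a $1$. These chains partition $2^N$, and the sizes of the sets in a chain are consecutive and symmetric about $n/2$.

The \emph{weight} of a chain $C$ is $w(C)=\min\{|C|,2\}$, and the weight of a union of chains is the sum of their weights. It equals the number of members of size $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$. In particular $w(2^N)=h_n$.

Let $R\subset S\subset T$ be consecutive in a chain $C$. We call $S'=R\cup(T\setminus S)$ the \emph{partner} of $S$. On two successive unmatched positions of $C$ the sets $R,S,T,S'$ read $00$, $10$, $11$, $01$. So $S'$ has the matched pairs of $S$ and one more, and it lies in a chain with $|C|-2$ members. The next lemma is Hansel's argument \cite{Hansel}.

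\begin{lemma}\label{lem_hansel}
If a union $D$ of chains is classified, then $h_n-w(D)$ further questions suffice to reconstruct $f$.
\end{lemma}
\begin{proof}
Treat the other chains by increasing size. The unclassified sets of the current chain $C$ are consecutive. There are at most two of them, since otherwise convexity would give an unclassified partner in a shorter chain. So $w(C)$ questions classify $C$.
\end{proof}

A \emph{block} is a family $P=C\times\{0,1\}^j$, where $C$ is a chain of words of length $n-j$. The matched pairs inside a prefix do not depend on later letters, so $P$ is a union of chains. It is closed under union and intersection, and between two comparable members it contains a set of each intermediate size. We call $P$ \emph{ready} if every partner of a member of $P$ lies in $P$ or is classified.

\begin{lemma}\label{lem_key}
There is a procedure that classifies a ready block $P$ with at most
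$$\min\left\{w(P),\ \tfrac56w(P)+m(f)\right\}$$
questions.
\end{lemma}
\begin{proof}
Call a set $S$ \emph{even} if $|S|\equiv\lfloor n/2\rfloor\pmod 2$, and \emph{odd} otherwise. For increasing $\ell$, round $\ell$ treats the chains of $P$ with $\ell$ members. We maintain the invariant that a treated chain contains at most one unclassified set, and that this set is even.

Consider a chain with $\ell$ members at the start of its round, and suppose that three consecutive members $R\subset S\subset T$ are unclassified. Then the partner $S'$ is unclassified. As $P$ is ready, $S'$ lies in a treated chain, so $S'$ and $S$ are even. In particular, four consecutive members cannot all be unclassified. If exactly three are, we say that the chain \emph{points to} $S'$. We call it \emph{expensive} if no other chain points to $S'$. All other chains of the round, whether they point to a set or not, are \emph{ordinary}. The round has three steps.
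\begin{enumerate}
\item[(a)] Ask every set $S'$ to which at least two chains point. The question is charged to the chain containing $S'$, which we call \emph{reopened}.
\item[(b)] Classify each expensive chain with at most two questions, by asking $S$ and then $R$ or $T$.
\item[(c)] On each ordinary chain ask the odd unclassified set, if there is one.
\end{enumerate}
In (a) the answer classifies $R$ or $T$ in each chain pointing to $S'$. Afterwards every ordinary chain has at most two unclassified sets, and they are consecutive. So (c) is well defined and establishes the invariant. The set in a chain with one member is even, hence (c) charges at most $w(C)-1$ questions to an ordinary chain $C$.

Only an ordinary chain can be reopened. This can happen only in round $|C|+2$, costs one question, and classifies the chain. Call the ordinary chains that are never reopened \emph{spared}. Let $n_e$, $n_r$, $n_s$ be the numbers of expensive, reopened, and spared chains.

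An expensive chain points to the only unclassified set of some treated chain. No other chain ever points to a set of that chain, so it is spared. This gives $n_e\le n_s$. At least two ordinary chains point into each reopened chain, and each chain points to at most one set. This gives $2n_r\le n_r+n_s$. Therefore
$$n_s\ge\tfrac13(n_e+n_r+n_s)\ge\tfrac16w(P).$$

All rounds together use at most $w(P)-n_s$ questions and leave at most $n_s$ members of $P$ unclassified, all of them even. They form an antichain, since an odd member of $P$ between two of them would be unclassified by convexity. By Lemma~\ref{lem_lattice} there are at most $m(f)$ of them. Asking them brings the total to at most $w(P)-n_s+\min\{n_s,m(f)\}$.
\end{proof}

\section{Upper bounds for worst-case optimal algorithms}

\noindent
To obtain savings early we apply Lemma~\ref{lem_key} to growing subcubes. For $0\le k\le n$ with $k\equiv n\pmod2$, let $Q_k$ consist of the words starting with $(01)^{(n-k)/2}$. This is a block of weight $h_k$, and $Q_n=2^N$. Put $D_k=Q_k$ for $k\le1$ and
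$$D_k=Q_k\setminus Q_{k-2}=(01)^{(n-k)/2}\{00,10,11\}\times\{0,1\}^{k-2}$$
for $k\ge2$. The latter is a block of weight $h_k-h_{k-2}$. Partners of members of $Q_k$ lie in $Q_k$, so $D_k$ is ready once the preceding blocks are classified.

Whenever we simulate an algorithm $B$, it asks exactly the questions that it would ask when running alone.

\begin{theorem}\label{thm_const}
For every algorithm $B$ there is a worst-case optimal algorithm $A$ such that for all $f$
$$A(f)\le36\bigl(B(f)+m(f)\bigr)\le72\,B(f).$$
\end{theorem}
\begin{proof}
We run through the values of $k$ in increasing order. In stage $k$ we classify $D_k$ by Lemma~\ref{lem_key}, which keeps the total number of questions at most $h_k$. Then we continue the simulation of $B$ until the total equals $h_k$. This algorithm is worst-case optimal.

Suppose it has not stopped by the end of a stage $k\ge2$. By \eqref{eq_growth}, the number of questions that did not come from $B$ is at most
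$$h_{k-2}+\tfrac56(h_k-h_{k-2})+m(f)\le\tfrac89h_k+m(f).$$
Fewer than $B(f)$ questions came from $B$, so $h_k<9(B(f)+m(f))$. This inequality is trivial for $k\le1$. Thus the algorithm either stops in its first stage, after at most two questions, or in a stage $k+2$ with $h_{k+2}\le4h_k<36(B(f)+m(f))$.
\end{proof}

Taking Gainanov's algorithm for $B$ gives $\hat c_n=O(n)$. Since the bound holds for each $f$, it also shows that under any distribution some worst-case optimal algorithm is within a factor of $72$ of the optimal average cost.

Once we have some savings, we can afford a method that saves more but comes without the worst-case guarantee.

\begin{lemma}\label{lem_half}
For every $\eta>0$ there is a constant $K_0$ such that, for every $j$, some algorithm reconstructs each monotone function $g$ of $j$ variables with at most $\left(\frac12+\eta\right)h_j+K_0m(g)$ questions.
\end{lemma}
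\begin{proof}
We may assume that $j$ is large, since for bounded $j$ we can ask all sets. Let $M=\binom{j}{\lfloor j/2\rfloor}$, so that $h_j=(2+o(1))M$. An unclassified set is \emph{$q$-high} if it has fewer than $q$ unclassified supersets, and \emph{$q$-low} if it has fewer than $q$ unclassified subsets. In both cases we count the set itself.

For $q\le j^{3/4}$ there are at any time at most $(1+o(1))M$ sets that are $q$-high. To see this we follow Lubell \cite{Lubell} and insert the $j$ elements into the empty set in a uniformly random order. Let $S$ be $q$-high with $|S|\le2j/3$. We pass through $S$ with probability at least $1/M$. Given this, the next set is classified with probability at least $1-3j^{-1/4}$, and then $S$ is the last unclassified set on our way by convexity. These events are disjoint for different $S$, and only $o(M)$ sets have more than $2j/3$ elements. This proves the bound, and the same bound holds for $q$-low sets.

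By \emph{thinning with $q$} we mean asking unclassified sets that are neither $q$-high nor $q$-low for as long as there are any. Each such question classifies at least $q$ new sets.

First thin with $j^{3/4}$. This takes at most $2^j/j^{3/4}=o(M)$ questions and leaves at most $(2+o(1))M$ sets unclassified. Next thin with $q=\lceil2/\eta\rceil$, which takes at most $(2+o(1))M/q$ questions. Then ask all sets that are $q$-high at this moment. Now every unclassified set is $q$-low.

In the last phase we repeatedly ask a minimal unclassified set. If it is true, it is a minimal true set of $g$. If it is false, it is contained in a maximal false set, which is still unclassified and hence was $q$-low at the start of the phase. So this phase takes at most $q\,m(g)$ questions. The total is at most $\left(\frac12+\frac1q+o(1)\right)h_j+q\,m(g)$.
\end{proof}

\begin{theorem}\label{thm_two}
For every $\varepsilon>0$ there is a constant $K_\varepsilon$ with the following property. For every $n$ and every algorithm $B$ there is a worst-case optimal algorithm $A$ such that for all $f$
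$$A(f)\le(2+\varepsilon)B(f)+K_\varepsilon m(f).$$
\end{theorem}
\begin{proof}
Choose $0<\eta\le\frac1{14}$ with $(1+\eta)/(\frac12-2\eta)\le2+\varepsilon$, and an even $r\ge2$ with $(r+1)3^{-(r-2)/2}\le\eta$. Write $m=m(f)$.

\emph{The blocks.} For $k\ge r$ split $D_k$ into blocks $C\times\{0,1\}^{k-r}$, where necessarily $|C|\le r+1$. For $k<r$ keep $D_k$ as a single block. List all blocks as $P_1,P_2,\dots$ by increasing $k$ and, for equal $k$, by increasing $|C|$. Passing to a partner either keeps the prefix in $C$ or moves it to a shorter chain. So each block is ready once its predecessors are classified. Put $w_i=w(P_i)$ and $W_i=w_1+\dots+w_i$.

The \emph{fast method} for a block $C\times\{0,1\}^j$ applies Lemma~\ref{lem_half}, with $\eta/2$ in place of $\eta$, to each subcube $\{u\}\times\{0,1\}^j$ with $u\in C$. By Lemma~\ref{lem_lattice} it takes at most $|C|\left(\frac{1+\eta}2h_j+K_0m\right)$ questions.

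Let $P_i=C\times\{0,1\}^{k-r}$ with $k\ge r$. Each $u\in C$ contributes two consecutive binomial coefficients $\binom{k-r}{p}$ to $w_i$, both with $|p-\frac{k-r}2|\le\frac r2+1$. Hence $w_i\le|C|h_{k-r}$, and $w_i=(1-o(1))|C|h_{k-r}$ as $k\to\infty$, uniformly in $n$ and $C$. Moreover, \eqref{eq_growth} gives $W_{i-1}\ge h_{k-2}\ge3^{(r-2)/2}h_{k-r}$ and $h_{k-r}\ge2^{-r}h_k$. So there is a constant $K_1\ge3$, depending only on $\varepsilon$, such that $h_k\ge K_1m$ implies $k\ge r$ and, for every block $P_i\subseteq D_k$:
\begin{enumerate}
\item[(i)] $w_i\le\eta W_{i-1}$;
\item[(ii)] the fast method takes at most $(\frac12+\eta)w_i$ questions;
\item[(iii)] the procedure of Lemma~\ref{lem_key} takes at most $\frac67w_i$ questions.
\end{enumerate}

\emph{The algorithm.} Let $t_i$ be the total number of questions after step $i$, with $t_0=W_0=0$. Step $i$ is as follows. If $t_{i-1}+w_i\le W_{i-1}$, run the fast method on $P_i$ for at most $w_i$ questions. Next, if $P_i$ is not yet classified, apply Lemma~\ref{lem_key}. Finally, continue $B$ for as long as this keeps the total at most $(1-\eta)W_i$. By induction $t_i\le W_i$, so the algorithm is worst-case optimal.

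\emph{The analysis.} Let $i_0\ge1$ be the number of blocks with $h_k<K_1m$, so that $W_{i_0}<K_1m$. Put $d_i=t_i-(1-\eta)W_i$. For $i>i_0$, classifying $P_i$ costs at most $\frac67w_i$ by (ii) and (iii), and therefore
$$d_i\le\max\left\{0,\ d_{i-1}-\tfrac1{14}w_i\right\}.$$
Since $d_{i_0}\le\frac1{14}W_{i_0}$, we get $d_i\le0$ whenever $W_i\ge2W_{i_0}$.

If $W_{i-1}\ge2W_{i_0}$, we thus have $W_{i-1}-t_{i-1}\ge\eta W_{i-1}\ge w_i$. So the fast method is used, and $P_i$ costs at most $(\frac12+\eta)w_i$. The other blocks form an initial segment. By (i) its weight is at most $2(1+\eta)W_{i_0}\le3K_1m$, and so is its cost.

Suppose the algorithm has not stopped after step $i$. Then $t_i>(1-\eta)W_i-1$, and at most $B(f)-1$ questions came from $B$. Hence
$$(1-\eta)W_i<B(f)+3K_1m+\left(\tfrac12+\eta\right)W_i,$$
i.e.\ $W_i<(B(f)+3K_1m)/(\frac12-2\eta)$. If the algorithm stops in step $i+1$, where $i\ge0$, then by (i)
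$$A(f)\le W_{i+1}\le\max\{K_1m,\ (1+\eta)W_i\}\le(2+\varepsilon)\bigl(B(f)+3K_1m\bigr).$$
So we can take $K_\varepsilon=3(2+\varepsilon)K_1$.
\end{proof}

Since $c_n^\star$ tends to infinity, an optimal choice of $B$ gives:

\begin{corollary}
$c_n^\star\le\hat c_n\le(2+o(1))\,c_n^\star$.
\end{corollary}

\section{Algorithms for small $m(f)$}

\noindent
If $m(f)$ is small, a few questions classify a large number of chains at once. In this section $n$ is sufficiently large. For odd $j\le n/17$ put $a=\lceil n/2\rceil-4j$ and $b=\lfloor n/2\rfloor-4j$, so that $a\ge b\ge\max\{n/4,\,4j+2\}$. For $z\in\{0,1\}^j$ let
$$\varphi(z)=0^a\,z_1^8\cdots z_j^8\,1^b,$$
where exponents denote repetition. The \emph{test of order $j$} asks $\varphi(z)$ for the $h_j$ words $z$ with $(j\pm1)/2$ ones.

\begin{lemma}\label{lem_test}
Let $n$ be sufficiently large, let $j\le n/17$ be odd, and let $h_j\ge2m(f)$. After the test of order $j$, at least $(n+1)h_j$ chains outside $Q_{n-2}$ are classified.
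\end{lemma}
\begin{proof}
Call a tested word $z$ \emph{deviant} if $f(\varphi(z))$ differs from the majority of the letters of $z$. If a tested $z$ is neither deviant nor comparable with a deviant word, then $\varphi(z)$ is a minimal true or a maximal false member of the image of $\varphi$. By Lemma~\ref{lem_lattice} there are at most $m(f)\le h_j/2$ such words. Each tested word is comparable with $(j+1)/2$ other tested words, so at least $h_j/(j+3)$ words are deviant.

Let $z$ be deviant with answer $1$, so that $|\varphi(z)|=\lfloor n/2\rfloor-4$. Turn any three zeros in the positions $4,\dots,a$ into ones. No prefix of the resulting word has more ones than zeros. This is clear up to position $a$. In the middle part it follows from $4j-1\le a-3$, and in the last part from the total number of ones. So the word has no unmatched $1$ and is the smallest member of its chain. It contains $\varphi(z)$, so the whole chain is classified as true.

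Let $z$ be deviant with answer $0$, so that $|\varphi(z)|=\lfloor n/2\rfloor+4$. Turn any three of the final $b$ ones, other than the last three, into zeros. By the same reasoning no suffix has more zeros than ones. So we obtain the largest member of a chain, and this chain is classified as false.

All words obtained are distinct, and so are their chains. The words start with $00$, so the chains lie outside $Q_{n-2}$. Their number is at least $\binom{b-3}{3}h_j/(j+3)\ge(n+1)h_j$.
\end{proof}

\begin{theorem}\label{thm_small}
There is an absolute constant $K$ such that for every $(n+1)$-competitive algorithm $B$ there is a worst-case optimal algorithm $A$ with
$$A(f)\le B(f)+K\,m(f)\qquad\text{whenever } m(f)\le2^{n/20}.$$
\end{theorem}
\begin{proof}
For bounded $n$ Hansel's algorithm will do. Otherwise we use stages $k\le n-2$ as in the proof of Theorem~\ref{thm_const}. The \emph{allowance} in stage $k$ is $h_k+x$, where $x$ is the current number of classified chains outside $Q_{n-2}$. Let $j=j(k)$ be the odd number in $\{k-7,k-6\}$.

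In stage $k$ we first classify $D_k$ by Lemma~\ref{lem_key}. Then we perform the test of order $j$, provided that $1\le j\le n/17$ and that $h_j$ more questions fit into the current allowance. Finally we continue $B$ until the total reaches the allowance. Since $x$ never decreases, the total never exceeds the allowance. After stage $n-2$ we finish by Lemma~\ref{lem_hansel} with at most $h_n-h_{n-2}-x$ questions. So the algorithm is worst-case optimal.

Let $m=m(f)\le2^{n/20}$, let $j$ be the smallest positive odd number with $h_j\ge2m$, and let $k\equiv n\pmod 2$ satisfy $j(k)=j$. By \eqref{eq_growth} we have $h_j\le8m$ and $27h_j\le h_k\le256h_j$. From $h_j\ge2^j/(j+1)$ we get $j\le n/17$ and $k\le n-2$ for large $n$. When $D_k$ has been classified, the unused allowance is at least
$$\tfrac16(h_k-h_{k-2})-m\ge\tfrac19h_k-m\ge h_j.$$
So the test is performed, unless the algorithm has already stopped, and it gives $x\ge(n+1)h_j$ by Lemma~\ref{lem_test}.

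Up to the end of stage $k$, the blocks cost at most $h_k$ questions and the tests at most $h_1+h_3+\dots+h_j\le\frac32h_j$. This leaves at least $(n-\frac12)h_j\ge(n+1)m\ge B(f)$ questions for $B$. Hence the algorithm stops by the end of stage $k$, and $A(f)\le B(f)+h_k+\frac32h_j\le B(f)+2060\,m$.
\end{proof}

\section{Conclusion}

\noindent
The exponential competitivity of Hansel's algorithm is not forced by its worst-case optimality. The quantities $\hat c_n$ and $c_n^\star$ have the same order of growth, and every improved upper bound on $c_n^\star$ carries over to worst-case optimal algorithms. On the functions with $m(f)\le2^{n/20}$, a worst-case optimal algorithm can even achieve the ratio $c_n^\star+O(1)$.

We have not determined whether $\hat c_n/c_n^\star$ tends to $1$. The factor $2$ comes from the constant $\frac12$ in Lemma~\ref{lem_half}. If that lemma holds with a smaller constant $\alpha\ge0$, then the proof of Theorem~\ref{thm_two} gives the factor $1/(1-\alpha)$. It would therefore be interesting to know whether $o(h_n)$ questions suffice whenever $m(f)=o(h_n)$.

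\end{document}
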